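# Variance-Matched Behaviour Policies: When Linear TD(λ) Critics Are Asymptotically Never Worse than Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods accept bias from a bootstrapped critic in the hope of lower variance. With function approximation this hope can fail, even on-policy and even when the critic can represent the true value function. We show that the behaviour policy decides the matter. In a finite episodic MDP with nondegenerate returns, sample each action in proportion to its target probability times the second moment of its Monte Carlo advantage, and weight the critic's updates by the inverse variance of the return. Off-policy linear TD(λ) is then stable for all linearly independent features. For a realizable critic, the error that return estimation contributes to the policy gradient has asymptotic variance no larger than that of Monte Carlo with an exact baseline on the same data. Conversely, when λ < 1 and actors and features may depend on the history, no other behaviour policy has this property, whatever the weights. With a realizable critic, the total asymptotic variance of the gradient is at most a constant times the horizon H, the one-step Fisher information and the return variance. This order is optimal for bounds that hold for all features, whereas on-policy Monte Carlo can need H². The results concern a fixed target policy and take the variance function, or an upper approximation of it, as given.

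## 1 Introduction

Policy-gradient methods for reinforcement learning (RL) are limited by the noise in their return estimates (Williams 1992). The usual remedy is to fit a critic by temporal-difference (TD) learning and replace Monte Carlo returns by λ-returns (Konda and Tsitsiklis 2003; Schulman et al. 2016). This is described as trading variance for bias. For a learned critic with function approximation, however, the variance half of the trade carries no guarantee. The critic is itself noisy, and shared features carry its noise between states. Off-policy, it may not even be stable (Baird 1995).

A second remedy is to choose where the data come from. Liu and Zhang (2024) design a behaviour policy that lowers the variance of importance sampling. Goodall, Hamel-De le Court and Belardinelli (2025) bring this design into online RL as behaviour policy optimization (BPO). Their variance analysis concerns one return, with λ = 1, no truncation and the exact value function. Their actor-critic algorithm uses λ < 1, truncated traces and a critic fitted to the same off-policy episodes, and it needs a gradient. Is there a behaviour policy under which an estimator of this kind has provably lower variance?

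**Contributions.** We answer this question for linear critics, a fixed target policy π and a finite episodic MDP. Let $k_\pi(s,a)>0$ be the second moment of the Monte Carlo advantage, and let $u_\pi(s)$ be the variance of the return. We take both as known and propose

$$\mu^\star(a|s)=\frac{\pi(a|s)\,k_\pi(s,a)}{u_\pi(s)},\qquad \text{critic weights proportional to } \frac1{u_\pi(s)}. \tag{1}$$

Under (1), off-policy TD(λ) is stable (Theorem 1). If the critic is realizable, the asymptotic error due to return estimation never exceeds that of Monte Carlo on the same data. This holds for every actor, every λ and every trace truncation. Under misspecification, the squared bias is at most the variance saved times a normalized approximation error (Theorem 2). For realizable critics we also bound the total asymptotic variance of the gradient, with the optimal worst-case dependence on the horizon (Theorem 3), and give a finite-sample form of the comparison (Theorem 4).

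The behaviour policy in (1) is forced. For λ < 1, with at least two steps and two actions, it is the only one for which the comparison holds over all history-dependent actors and features (Theorem 5). Unless $k_\pi$ is constant across actions, the general claim that a critic reduces variance therefore *requires* off-policy data. For constant λ < 1 we also quantify the failure of on-policy sampling and of BPO's square-root rule. In some MDP, every state weighting is either unstable for some features or loses a factor of order $\sqrt{H/\ln H}$ (Theorem 6).

## 2 Related Work

**Behaviour policy design.** Hanna et al. (2017) search for a low-variance behaviour policy by gradient descent. Liu and Zhang (2024) give a closed form, and Liu, Chen and Zhang (2025) optimize a baseline together with the policy. For gradients, Papini et al. (2024) design a trajectory distribution, while Molaei et al. (2026) and Huang et al. (2026) design action proposals. These gradient designs depend on the actor's score. Huang et al. treat the critic as an oracle of given accuracy. Our design does not depend on the score, and our analysis includes the sampling error of a critic fitted to the actor's own episodes.

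**TD versus Monte Carlo.** The closest comparisons are those of Grünewälder and Obermayer (2011) and Cheikhi and Russo (2023). They show that tabular, on-policy batch TD is at least as efficient as Monte Carlo, and the latter quantify the gain. Kearns and Singh (2000) and Pan and Schölkopf (2026) study phased TD. Duan and Wainwright (2022) bound the error of multi-step TD with function approximation. We know of no earlier comparison that holds for all features, off-policy, or for the resulting gradient.

**Weighted TD.** Tsitsiklis and Van Roy (1997) prove stability on-policy. Off-policy, Kolter (2011) solves for a stabilizing reweighting, and emphatic TD builds one from past importance ratios (Sutton, Mahmood and White 2016). Min et al. (2021) weight by the *one-step* variance in linear MDPs. Our weights use the variance of the whole return and need no completeness assumption. We use Sobel's (1982) recursion for that variance. We also use the familiar view of least-squares TD as a weighted sum of TD errors (Bradtke and Barto 1996; Uehara, Huang and Jiang 2020).

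## 3 Background

### 3.1 Preliminaries for RL

The MDP has finitely many states, actions and reward values, horizon $H$ and discount $\gamma\in(0,1]$. Time is part of the state, and every state is reachable. The target policy $\pi$ and the behaviour policy $\mu$ are Markov and give every available action positive probability. Expectations are under $\mu$ unless marked otherwise.

A sequence is *adapted* if its term at time $t$ is a function of the history $X_t=(S_0,A_0,R_1,\dots,S_t)$. We write $\mathbb E_t$ for expectation given $X_t$. Sums over $t$ run from $0$ to $H-1$. Values, features and variances vanish at time $H$.

Let $G_t$ be the discounted return, $v_\pi$ and $q_\pi$ the value functions, and $J=\mathbb E\,v_\pi(S_0)$. Put

$$v_t=v_\pi(S_t),\qquad \delta_t=R_{t+1}+\gamma v_{t+1}-v_t,\qquad \rho_t=\frac{\pi(A_t|S_t)}{\mu(A_t|S_t)},\qquad \rho_{i:j}=\prod_{t=i}^j\rho_t .$$

Then $\mathbb E_t\rho_t=1$ and $\mathbb E_t[\rho_t\delta_t]=0$.

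### 3.2 Off-policy Actor-Critic Estimates

**Returns.** Fix adapted $\lambda_t\in[0,1]$ with $\lambda_0=0$. For adapted value estimates $V$, define $\Delta_H=0$ and

$$\Delta_t(V)=\rho_t\big(R_{t+1}+\gamma V_{t+1}-V_t+\gamma\lambda_{t+1}\Delta_{t+1}(V)\big).$$

If $\lambda_{t+1}=\lambda\min(\bar c,\rho_t)/\rho_t$, then $V_t+\Delta_t(V)$ is the truncated return of Goodall et al. (2025) with $\bar\rho=\infty$. On-policy and with constant λ, $\Delta_t$ is the generalized advantage estimate.

**Critic.** The critic is $V^\theta_t=b_t+\theta^\top\phi_t$, with an adapted offset $b$ and adapted features $\phi_t\in\mathbb R^d$. It is *realizable* if $V^\theta=v$ for some $\theta$. Given positive adapted weights $w$, let

$$U(V)=\sum_t(1-\lambda_t)w_t\phi_t\Delta_t(V).$$

From $n$ independent episodes, least-squares TD(λ) returns the solution $\hat\theta$ of $\sum_iU^i(V^\theta)=0$. This is the fixed point of regressing the critic onto its λ-returns with loss weights $(1-\lambda_t)w_t$.

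We always assume that the regression is nondegenerate, meaning $\Phi=\mathbb E\sum_t(1-\lambda_t)w_t\phi_t\phi_t^\top\succ0$. Let $\mathbf A=-\nabla_\theta\mathbb E\,U(V^\theta)$. The critic is *stable* if $\mathbf A+\mathbf A^\top\succ0$.

**Actor.** A *statistic* has the form

$$T(V)=\zeta V_0+\sum_t\psi_t\Delta_t(V).$$

Here $\zeta$ is a function of $S_0$, and $\psi_t$ is a function of $(X_t,A_t)$ with $\mathbb E_t[\rho_t\psi_t]=0$. Policy evaluation is the case $\zeta=1$, $\psi=0$. The policy gradient is the case

$$\zeta=0,\qquad \psi_t=\gamma^t\rho_{0:t-1}\,\partial_\vartheta\ln\pi_\vartheta(A_t|S_t). \tag{2}$$

Dropping the factor $\gamma^t\rho_{0:t-1}$ gives the usual uncorrected update, which is also a statistic. For vector parameters our results apply in each direction, and so give matrix inequalities.

**Error and benchmark.** An agent that knew $q_\pi$ would compute, on the same states,

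$$T^\circ=\zeta v_0+\sum_tg_t,\qquad g_t=\mathbb E_t[\rho_t\psi_t\delta_t].$$

For (2), $\mathbb E\,T^\circ=\partial_\vartheta J$. The *return-estimation error* is

$$\mathrm{err}_n=\frac1n\sum_i\big(T^i(V^{\hat\theta})-T^{\circ,i}\big).$$

It includes the noise from actions, from returns and from fitting the critic. It leaves out the fluctuation of $T^\circ$, which is common to all estimators on these data.

Our benchmark is Monte Carlo with the exact baseline:

$$T^{\rm MC}=\zeta(v_0+\Delta^{\rm MC}_0)+\sum_t\psi_t\Delta^{\rm MC}_t,\qquad \Delta_t^{\rm MC}=\sum_{j\ge t}\gamma^{j-t}\rho_{t:j}\delta_j .$$

On-policy, $\Delta_t^{\rm MC}=G_t-v_t$, so (2) gives REINFORCE. We write $\Sigma_{\rm MC}=\mathbb V(T^{\rm MC}-T^\circ)$.

### 3.3 Variance Functions

A pair of positive functions $(k,u)$ is an *envelope* for $\mu$ if

$$k(s,a)\ge\mathbb E\big[\delta_t^2+\gamma^2u(S_{t+1})\mid s,a\big],\qquad u(s)=\sum_a\frac{\pi(a|s)^2}{\mu(a|s)}k(s,a). \tag{3}$$

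It is *exact* if equality holds throughout, and *matched* if $\mu=\pi k/u$. Backward recursion gives one solution $(k_\mu,u_\mu)$ with equality. On-policy,

$$k_\pi(s,a)=\mathbb E_\pi[(G_t-v_\pi(s))^2\mid s,a],\qquad u_\pi(s)=\mathbb V_\pi(G_t\mid s).$$

Whenever we use exact envelopes we assume $k_\pi>0$, which implies $k_\mu>0$ for every $\mu$. Substituting (1) into (3) shows that **$(k_\pi,u_\pi)$ is an exact, matched envelope for $\mu^\star$**.

**Example.** BPO samples from $\mu\propto\pi\sqrt{\hat q_\pi}$, where $\hat q_\pi=\mathbb E_\pi[G_t^2\mid s,a]$. The centring in $k_\pi=\hat q_\pi-2q_\pi v_\pi+v_\pi^2$ matters. Take one step, a uniform target policy and two actions with rewards 1 and 3. BPO samples them with probabilities $1/4$ and $3/4$. The return $v_0+\rho_0\delta_0$ then has variance $4/3$, against $1$ on-policy. So Theorem 2 of Goodall et al. (2025) fails as stated for returns with a baseline. Remark 1 gives a corrected form.

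## 4 Variance-Matched TD(λ)

To first order, the whole actor-critic estimate is a weighted sum of TD errors. For an adapted sequence $f$, define the *traces*

$$y_0=\zeta,\qquad z_t=\lambda_ty_t+(1-\lambda_t)w_tf_t,\qquad y_{t+1}=\gamma\rho_t(z_t+\psi_t), \tag{4}$$

and put

$$N=\sum_t\big[(z_t+\psi_t)\rho_t\delta_t-g_t\big].$$

Setting $z_t=y_t$ for all $t$, in place of the middle equation of (4), gives $N=T^{\rm MC}-T^\circ$.

**Lemma 1 (Linearization).** *For any $\mu$ and $w$ with $\mathbf A$ invertible, exactly one $x\in\mathbb R^d$ makes the traces of $f=x^\top\phi$ satisfy*

$$\mathbb E\sum_t(y_t-z_t)\phi_t=0. \tag{5}$$

*For these traces let $\Sigma=\mathbb V(N)$ and, for adapted $e$, let $\beta(e)=\mathbb E\sum_t(y_t-z_t)e_t$. If the offset is $v+e$, then $\mathrm{err}_n\to\beta(e)$ almost surely. If the offset is $v+e/\sqrt n$, then $\sqrt n\,\mathrm{err}_n\Rightarrow\mathcal N(\beta(e),\Sigma)$.*

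A realizable critic is the case $e=0$, after shifting $\theta$. Thus $\Sigma$ is its asymptotic error variance. All proofs are in Appendix A.

**Theorem 1 (Stability).** *Let $\mu$ be any behaviour policy, $(k,u)$ an envelope for it, and $w_t=1/u(S_t)$. Then*

$$\mathbf A+\mathbf A^\top\succeq\mathrm{Cov}\big(U(v)\big)+H^{-2}\Phi\succ0 .$$

These weights depend on the current state only. They involve no products of past importance ratios and no state density ratio.

For the next result, write $u_t=u(S_t)$, $k_t=k(S_t,A_t)$ and

$$\bar\Sigma=\mathbb E\Big[u_0\zeta^2+\sum_t\rho_t^2k_t\psi_t^2\Big],\qquad Q=\mathbb E\sum_t(1-\lambda_t^2)\,u_t\Big(y_t-\frac{f_t}{u_t}\Big)^2 . \tag{6}$$

**Theorem 2 (Variance Reduction).** *In the setting of Theorem 1, suppose that the envelope is matched or that $\psi=0$. Evaluate $Q$ on the traces of Lemma 1. Then $\Sigma\le\bar\Sigma-Q$. If the envelope is also exact, as it is under (1), then*

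$$\Sigma=\Sigma_{\rm MC}-Q\le\Sigma_{\rm MC}.$$

*In either case, for every adapted $e$,*

$$\beta(e)^2\le Q\,\mathcal E(e),\qquad \mathcal E(e)=\min_\theta\mathbb E\sum_t\frac{1-\lambda_t}{1+\lambda_t}\,\frac{(e_t+\theta^\top\phi_t)^2}{u_t}.$$

The same quantity $Q$ measures the variance saved and limits the bias incurred. Under (1) and with offset $v+e/\sqrt n$, the limit law of $\sqrt n\,\mathrm{err}_n$ has second moment at most

$$\Sigma_{\rm MC}-\big(1-\mathcal E(e)\big)Q .$$

In this regime bootstrapping does no harm as long as $\mathcal E(e)\le1$, regardless of the number of features.

The behaviour policy enters through one identity. Matching makes $\rho_tk_t$ the same for all actions. The score is then uncorrelated with the size of the noise that follows it, and the cross terms between time steps vanish.

**Remark 1 (Evaluation).** When $\psi=0$, the square-root rule is also covered. Take $\mu\propto\pi\sqrt{k_\pi}$ and $u=(\sum_a\pi\sqrt{k_\pi})^2$. Jensen's inequality gives $u\le u_\pi$, so $(k_\pi,u)$ is an envelope. With weights $1/u$, the estimate of $J$ has $\Sigma\le\mathbb E\,u(S_0)\le\mathbb E\,u_\pi(S_0)$, which is the on-policy Monte Carlo value. This corrects BPO's guarantee and extends it to every λ, every $\bar c$ and a learned realizable critic.

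The next bound includes the fluctuation of $T^\circ$ and needs no benchmark.

**Theorem 3 (Total Gradient Variance).** *Let the envelope be matched, $w_t=1/u_t$, and the critic realizable. Take the statistic (2), and suppose that $\sum_a\pi(a|s)(\partial_\vartheta\ln\pi_\vartheta(a|s))^2\le F$ in every state. Then $\sqrt n\big(\frac1n\sum_iT^i(V^{\hat\theta})-\partial_\vartheta J\big)$ is asymptotically normal, with mean zero and variance at most*

$$12\,H\,F\;\mathbb E\,u(S_0).$$

*Under (1) this is at most $12HF\,\mathbb V_\pi(G_0)$. Moreover, with $F=1$ and scores bounded by one:*

1. *in some MDP, Monte Carlo has variance at least $\frac13H\,\mathbb V_\pi(G_0)>0$ under every behaviour policy;*
2. *in some MDP, on-policy Monte Carlo has variance at least $\frac12(H-1)^2\,\mathbb V_\pi(G_0)>0$.*

When $\lambda_t<1$, a critic with one parameter per history reproduces Monte Carlo, because (5) forces $z=y$. Both lower bounds therefore apply to any guarantee that holds for all features.

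**Theorem 4 (Finite Samples).** *Under the assumptions of Theorem 2, let the critic be realizable. Let $\bar r$ be the largest one-step ratio $\rho_t$, and let $\ell$ be the largest value of $\phi_t^\top\Phi^{-1}\phi_t/u_t$. Put $K=\bar r\ell dH^5$. If $p\in(0,1)$ and $n\ge128K/p$, there is an event $\mathcal G$ of probability at least $1-p$ such that*

$$\big(\mathbb E[\mathrm{err}_n^2\mathbf 1_{\mathcal G}]\big)^{1/2}\le\sqrt{\frac\Sigma n}+\frac{29}n\sqrt{\frac{K\bar\Sigma}p}.$$

Here $\ell$ is the leverage of the weighted regression. No bound on cumulative importance ratios or on the eigenvalues of $\mathbf A$ is assumed.

## 5 Necessity of the Behaviour Policy

**Theorem 5 (Uniqueness).** *Let $H\ge2$, $k_\pi>0$ and $\lambda_t<1$ for all $t$, with at least two actions in every state. Fix $\mu$ and positive adapted weights $w$. Suppose that $\Sigma\le\Sigma_{\rm MC}$ for every statistic with $\zeta=0$ and every stable scalar adapted feature. Then $\mu=\mu^\star$, and for $t\ge1$ we have $w_t=c(S_0)/u_\pi(S_t)$ for some function $c$.*

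*If the inequality also holds for policy evaluation, then $w_t=c/u_\pi(S_t)$ for all $t$, with a constant $c$.*

The theorem allows history-dependent features and scores, as Theorem 2 does. The next result needs only functions of the state.

**Theorem 6 (Reweighting Is Not Enough).** *Fix $\lambda,\alpha\in[0,1)$, and let $\lambda_t=\lambda$ for $t\ge1$. For all large $H$ there is a two-action MDP with $v_\pi=0$ and $k_\pi>0$ in which the following holds under $\mu\propto\pi k_\pi^\alpha$. For every positive state weighting, either some nonzero scalar state feature is unstable, or some stable scalar state feature and some actor whose parameter affects a single state give*

$$\Sigma\ge c_\lambda\sqrt{H/\ln H}\;\Sigma_{\rm MC}.$$

*Here $c_\lambda>0$ depends only on λ.*

The case $\alpha=0$ is on-policy sampling. Since $v_\pi=0$ gives $k_\pi=\hat q_\pi$, the case $\alpha=1/2$ is BPO's behaviour policy.

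## 6 Implementation

BPO already learns $q_\pi$ and $\hat q_\pi$, which determine $k_\pi$. An inexact estimate can be turned into a matched envelope.

**Lemma 2 (Approximate Variance Critic).** *Let $\tilde k\ge0$ and $\eta>0$ satisfy, for all $s,a$,*

$$\Big|\tilde k(s,a)-\mathbb E\Big[\delta_t^2+\gamma^2\sum_{a'}\pi(a'|S_{t+1})\tilde k(S_{t+1},a')\,\Big|\,s,a\Big]\Big|\le\eta .$$

*Set $k=\tilde k+(H-t)\eta$, $u=\sum_a\pi k$ and $\mu=\pi k/u$. Then $(k,u)$ is a matched envelope and $u\le u_\pi+2H\eta$.*

Theorems 1, 3 and 4 and the envelope bounds of Theorem 2 then apply. The error in $\tilde k$ enters the bound of Theorem 3 additively. The comparison with $\Sigma_{\rm MC}$ is claimed only for exact envelopes.

**Algorithm 1: One phase of variance-matched BPO**

1. Estimate $\tilde k$ from earlier data, and form $k$, $u$ and $\mu$ as in Lemma 2.
2. Collect $n$ fresh episodes with $\mu$.
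3. Fit the critic to its λ-returns with loss weights $(1-\lambda_t)/u(S_t)$.
4. Update the actor with the average of $T(V^{\hat\theta})$.

## 7 Conclusion

For realizable linear critics in finite episodic MDPs with nondegenerate returns, exactly one behaviour policy makes bootstrapping asymptotically never worse than Monte Carlo over all history-dependent actors and features. It is generally off-policy, and it uses the second moment itself where earlier designs use its square root.

Three limits remain. The comparison concerns return-estimation error on the same data, and we do not claim that $\mu^\star$ minimizes variance for a particular actor. We cover truncation of the traces but not of the ratio in the TD error. Finally, we analyse one phase with a given variance critic, so the joint convergence of actor, critic and variance critic is open.

## References

- Baird, L. 1995. Residual algorithms: Reinforcement learning with function approximation. *ICML*.
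- Bradtke, S.; and Barto, A. 1996. Linear least-squares algorithms for temporal difference learning. *Machine Learning* 22.
- Cheikhi, D.; and Russo, D. 2023. On the statistical benefits of temporal difference learning. *ICML*.
- Duan, Y.; and Wainwright, M. 2022. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899.
- Goodall, A. W.; Hamel-De le Court, E.; and Belardinelli, F. 2025. Behaviour policy optimization: Provably lower variance return estimates for off-policy reinforcement learning. arXiv:2511.10843.
- Grünewälder, S.; and Obermayer, K. 2011. The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning* 83.
- Hanna, J.; Thomas, P.; Stone, P.; and Niekum, S. 2017. Data-efficient policy evaluation through behavior policy search. *ICML*.
- Huang, J.; Cilingiroglu, B.; Dreossi, T.; Bai, Q.; and Zhou, Z. 2026. Variance-reduced post-training via action-level behavior policy optimization. arXiv:2612.40903.
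- Kearns, M.; and Singh, S. 2000. Bias-variance error bounds for temporal difference updates. *COLT*.
- Kolter, J. Z. 2011. The fixed points of off-policy TD. *NeurIPS*.
- Konda, V.; and Tsitsiklis, J. 2003. On actor-critic algorithms. *SIAM J. Control Optim.* 42.
- Liu, S.; Chen, C.; and Zhang, S. 2025. Doubly optimal policy evaluation for reinforcement learning. *ICLR*.
- Liu, S.; and Zhang, S. 2024. Efficient policy evaluation with offline data informed behavior policy design. *ICML*.
- Min, Y.; Wang, T.; Zhou, D.; and Gu, Q. 2021. Variance-aware off-policy evaluation with linear function approximation. *NeurIPS*.
- Molaei, M.; Paczolay, G.; Papini, M.; Metelli, A. M.; and Restelli, M. 2026. Actor-critic with active importance sampling. arXiv:2605.07094.
- Pan, H.-R.; and Schölkopf, B. 2026. On the variance of temporal difference learning and its reduction using control variates. arXiv:2606.20357.
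- Papini, M.; Manganini, G.; Metelli, A. M.; and Restelli, M. 2024. Policy gradient with active importance sampling. arXiv:2405.05630.
- Schulman, J.; Moritz, P.; Levine, S.; Jordan, M.; and Abbeel, P. 2016. High-dimensional continuous control using generalized advantage estimation. *ICLR*.
- Sobel, M. 1982. The variance of discounted Markov decision processes. *J. Applied Probability* 19.
- Sutton, R.; Mahmood, A. R.; and White, M. 2016. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR* 17.
- Tsitsiklis, J.; and Van Roy, B. 1997. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control* 42.
- Uehara, M.; Huang, J.; and Jiang, N. 2020. Minimax weight and Q-function learning for off-policy evaluation. *ICML*.
- Williams, R. 1992. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8.

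## A Technical Proofs

### A.1 Preface

An overline on a random per-episode quantity denotes its average over the $n$ episodes. The *homogeneous* traces are those of (4) with $\zeta=\psi=0$. Given an envelope, put

$$o_t=\mathbb E_t[\rho_t^2k_t\psi_t],\qquad \|Y\|_t=(\mathbb E[u_tY^2])^{1/2}.$$

If the envelope is matched, then $\rho_tk_t=u_t$, so $o_t=u_t\mathbb E_t[\rho_t\psi_t]=0$. Also $o_t=0$ when $\psi=0$.

### A.2 Proof of Lemma 1

Let $f=x^\top\phi$. The coefficient of $\Delta_t(V)$ in $T(V)+x^\top U(V)$ is $z_t+\psi_t-\lambda_ty_t$. Using $\lambda_0=0$, the formula for $y_{t+1}$ and the recursion for $\Delta$, we get

$$\sum_t(z_t+\psi_t-\lambda_ty_t)\Delta_t=\sum_t(z_t+\psi_t)(\Delta_t-\gamma\rho_t\lambda_{t+1}\Delta_{t+1})=\sum_t(z_t+\psi_t)\rho_t(R_{t+1}+\gamma V_{t+1}-V_t).$$

Substituting $V=v+e$ gives

$$T(v+e)+x^\top U(v+e)-T^\circ=N+L(e),\qquad L(e)=\sum_t\big[y_t-\rho_t(z_t+\psi_t)\big]e_t. \tag{7}$$

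The terms of $N$ are martingale differences, so $\mathbb EN=0$. Also $\mathbb EL(e)=\mathbb E\sum_t(y_t-z_t)e_t$. Taking $e$ to be each coordinate of $\phi$ yields

$$\mathbb E\sum_t(y_t-z_t)\phi_t=\nabla_\theta\mathbb E\,T(V^\theta)-\mathbf A^\top x. \tag{8}$$

Hence (5) has exactly one solution. In the homogeneous case, (7) and (8) give

$$N=x^\top U(v),\qquad x^\top\mathbf Ax=\mathbb E\sum_t(z_t-y_t)f_t. \tag{9}$$

In particular $\mathbb E\,U(v)=0$.

Write $U(V^\theta)=U(b)-\mathsf A\theta$, so that $\mathbb E\mathsf A=\mathbf A$. Almost surely, for all large $n$, $\hat\theta=\overline{\mathsf A}^{-1}\overline{U(b)}$. Since the average of $U(V^{\hat\theta})$ is zero, (7) gives

$$\mathrm{err}_n=\overline N+\overline{L(b-v)}+\overline{L(\phi)}^{\,\top}\hat\theta, \tag{10}$$

where $\mathbb EL(\phi)=0$ by (5).

For $b=v+e$, the estimate $\hat\theta$ converges, and the law of large numbers gives the first claim. For $b=v+e/\sqrt n$, both factors of the last term of (10) are $O_P(n^{-1/2})$. The central limit theorem and Slutsky's lemma give the second claim. ∎

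### A.3 Auxiliary Lemmas

**Lemma 3.** *Let $(k,u)$ be an envelope. Let $z$ be any adapted sequence, with $y_0=\zeta$ and $y_{t+1}=\gamma\rho_t(z_t+\psi_t)$. Then*

$$\mathbb V(N)\le\bar\Sigma-\mathbb E\sum_tg_t^2+\mathbb E\sum_t\big[u_t(z_t^2-y_t^2)+2o_tz_t\big],$$

*with equality if the envelope is exact.*

*Proof.* Orthogonality of martingale differences gives

$$\mathbb V(N)=\mathbb E\sum_t\big[(z_t+\psi_t)^2\rho_t^2\delta_t^2-g_t^2\big].$$

Condition first on $(X_t,A_t)$ and then on $X_t$. By (3),

$$\mathbb E\big[(z_t+\psi_t)^2\rho_t^2\delta_t^2+u_{t+1}y_{t+1}^2\big]\le\mathbb E\big[(z_t+\psi_t)^2\rho_t^2k_t\big]=\mathbb E\big[u_tz_t^2+2o_tz_t+\rho_t^2k_t\psi_t^2\big]. \tag{11}$$

Sum over $t$, using $\sum_tu_{t+1}y_{t+1}^2=\sum_tu_ty_t^2-u_0\zeta^2$. ∎

**Lemma 4.** *Let $w_t=1/u_t$ and $o\equiv0$. For the traces of any adapted $f$, put $D_t=y_t-f_t/u_t$ and $Q_t=\mathbb E[(1-\lambda_t^2)u_tD_t^2]$, so that $Q=\sum_tQ_t$. Then*

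$$\mathbb V(N)\le\bar\Sigma-\mathbb E\sum_tg_t^2-Q+2\,\mathbb E\sum_t(z_t-y_t)f_t, \tag{12}$$

*with equality if the envelope is exact. Moreover,*

$$\|y_t\|_t\le\sqrt{\bar\Sigma}+\sum_{j<t}\sqrt{Q_j},\qquad \|z_t\|_t\le\sqrt{\bar\Sigma}+\sum_{j\le t}\sqrt{Q_j}. \tag{13}$$

*Proof.* We have $y_t=f_t/u_t+D_t$ and $z_t=f_t/u_t+\lambda_tD_t$. Therefore

$$u_t(z_t^2-y_t^2)=2(z_t-y_t)f_t-(1-\lambda_t^2)u_tD_t^2,$$

and Lemma 3 gives (12).

Since $1-\lambda_t\le\sqrt{1-\lambda_t^2}$, we have $\|z_t\|_t\le\|y_t\|_t+\sqrt{Q_t}$. By (11),

$$\|y_{t+1}\|_{t+1}^2\le\|z_t\|_t^2+\mathbb E[\rho_t^2k_t\psi_t^2].$$

Now induct on $t$, using $\sqrt{(a+b)^2+c^2}\le\sqrt{a^2+c^2}+b$ for $a,b\ge0$. This proves (13) with a partial sum of $\bar\Sigma$ in place of $\bar\Sigma$. ∎

### A.4 Proof of Theorem 1

Take the homogeneous traces of $f=x^\top\phi$. Then $o$, $g$ and $\bar\Sigma$ vanish. By (9) and (12),

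$$\mathbb V\big(x^\top U(v)\big)+Q\le2x^\top\mathbf Ax. \tag{14}$$

Since $f_t/u_t=y_t-D_t$, (13) gives

$$\big\|\sqrt{1-\lambda_t}\,f_t/u_t\big\|_t\le\|y_t\|_t+\sqrt{Q_t}\le\sum_{j\le t}\sqrt{Q_j}\le\sqrt{HQ}.$$

Squaring and summing over $t$ gives $x^\top\Phi x\le H^2Q$. Substitute this into (14). ∎

### A.5 Proof of Theorem 2

By Theorem 1, $\mathbf A$ is invertible, so Lemma 1 applies. By (5), the last term of (12) is zero. Hence

$$\Sigma\le\bar\Sigma-\mathbb E\sum_tg_t^2-Q,$$

with equality for an exact envelope. In that case Lemma 3 with $z=y$ gives $\Sigma_{\rm MC}=\bar\Sigma-\mathbb E\sum_tg_t^2$. This proves both variance claims.

For the bias, (5) gives, for every $\theta$,

$$\beta(e)=\beta(e+\theta^\top\phi)=\mathbb E\sum_t(1-\lambda_t)D_t(e_t+\theta^\top\phi_t).$$

Factor the coefficient as

$$1-\lambda_t=\sqrt{(1-\lambda_t^2)u_t}\cdot\sqrt{\frac{1-\lambda_t}{(1+\lambda_t)u_t}}.$$

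Apply the Cauchy–Schwarz inequality and minimize over $\theta$. ∎

### A.6 Proof of Theorem 3

Rescale so that $F=1$. By (10), the limiting variance is $\mathbb V(T^\circ+N)$. We bound the two parts separately.

**The part $N$.** Let $h_t=\gamma^t\rho_{0:t-1}$. By (3), $\mathbb E[h_t^2u_t]$ is nonincreasing in $t$. Matching gives

$$\mathbb E[\rho_t^2k_t\psi_t^2]=\mathbb E[u_t\rho_t\psi_t^2]\le\mathbb E[h_t^2u_t]\le\mathbb Eu_0 .$$

So $\mathbb V(N)\le\bar\Sigma\le H\,\mathbb Eu_0$.

**The part $T^\circ$.** Let $\bar\delta(s,a)=\mathbb E[\delta_t\mid s,a]$ and $g(s)=\sum_a\pi\,\bar\delta\,\partial_\vartheta\ln\pi_\vartheta$. Define $O_H=0$ and $O_t=g(S_t)+\gamma\rho_tO_{t+1}$, so that $T^\circ=O_0$. Let $m_1(s)$ and $m_2(s)$ be the first two moments of $O_t$ given $S_t=s$. We prove by backward induction that

$$m_2+m_1^2\le6(H-t)u. \tag{15}$$

Fix $s$ at time $t$, and let $j=H-t-1$. Write $\langle\cdot\rangle$ for the average over $a\sim\pi(\cdot|s)$. Put

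$$k'=k-\bar\delta^2,\qquad \xi(a)=\gamma\,\mathbb E[m_1(S_{t+1})\mid s,a],\qquad \kappa=\langle\bar\delta^2\rangle/u .$$

Matching gives $\langle k\rangle=u$, so $\langle k'\rangle=(1-\kappa)u$. By (3), $k'\ge\gamma^2\mathbb E[u_{t+1}\mid s,a]$. Thus $\kappa\in[0,1]$, and the Cauchy–Schwarz inequality gives $g^2\le\kappa u$.

The induction hypothesis and Jensen's inequality give

$$\xi^2\le\gamma^2\mathbb E[m_2(S_{t+1})\mid s,a]\le6jk'-\xi^2 .$$

In particular $\xi^2\le3jk'$. Since $m_1=g+\langle\xi\rangle$ and $\pi^2/\mu=\pi u/k$,

$$m_2+m_1^2\le2g^2+4g\langle\xi\rangle+\langle\xi\rangle^2+6ju-u\Big\langle\frac{\xi^2+6j\bar\delta^2}k\Big\rangle .$$

Because $4|g\langle\xi\rangle|\le4u+\kappa\langle\xi\rangle^2$, the first three terms total at most $6u+(1+\kappa)\langle\xi\rangle^2$. With the convention $0/0=0$, the Cauchy–Schwarz inequality gives

$$(1+\kappa)\langle\xi\rangle^2\le(1-\kappa^2)\,u\Big\langle\frac{\xi^2}{k'}\Big\rangle\le u\Big\langle\frac{\xi^2+3j\bar\delta^2}k\Big\rangle .$$

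The last step uses $k=k'+\bar\delta^2$ and $\xi^2\le3jk'$. This proves (15). Consequently

$$\mathbb V(T^\circ+N)\le(\sqrt6+1)^2H\,\mathbb Eu_0\le12H\,\mathbb Eu_0 .$$

Under (1), $\mathbb Eu_0\le\mathbb V_\pi(G_0)$ by the law of total variance.

**Lower bound 1.** Take $\gamma=1$, one state per step and two equiprobable actions with scores $\pm1$. The only reward is an independent sign at the last step. Let $\Psi$ be the sum of the scores. Under any $\mu$, the Monte Carlo variance is

$$\mathbb E[\rho_{0:H-1}^2\Psi^2]\ge(\mathbb E_\pi|\Psi|)^2\ge\frac{(\mathbb E_\pi\Psi^2)^3}{\mathbb E_\pi\Psi^4}\ge\frac H3,$$

by Jensen's and Hölder's inequalities. Here $\mathbb V_\pi(G_0)=1$.

**Lower bound 2.** Take the MDP of Section A.9 with $\alpha=0$. Use one parameter with score $+1$ for *go* and $-1$ for *stop* at each of $s_0,\dots,s_{H-2}$. The reward at $s_{H-1}$ alone contributes variance $(H-1)^22^{-(H-1)}$. Meanwhile $\mathbb V_\pi(G_0)\le2^{-(H-1)}+H\epsilon\le2\cdot2^{-(H-1)}$. ∎

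### A.7 Proof of Theorem 4

A linear change of features alters neither the estimate nor $\ell$. We may therefore assume $\mathbf A+\mathbf A^\top=I$ and, shifting $\theta$, that $b=v$. By Theorem 1,

$$\mathrm{Cov}(U(v))\preceq I,\qquad |\phi_t|^2\le H^2\ell u_t .$$

We have $\|\rho_tz_t\|_t\le\sqrt{\bar r}\,\|z_t\|_t$. If the envelope is matched or $\psi=0$, we also have $\|\rho_t\psi_t\|_t^2\le\bar r\bar\Sigma$. Together with (7), (13) and $\bar r\ge1$, these give

$$\big(\mathbb E|L(\phi)|^2\big)^{1/2}\le H^2\sqrt{\bar r\ell}\,\big(3\sqrt{\bar\Sigma}+2\sqrt{HQ}\big). \tag{16}$$

We use (16) twice.

- For the homogeneous traces with $x$ the $i$-th unit vector, $-L(\phi)$ is row $i$ of $\mathsf A$. Here $\bar\Sigma=0$, and $Q\le1$ by (14). Hence $\mathbb E\|\mathsf A\|_F^2\le4K$.
- For the traces of Lemma 1, $Q\le\bar\Sigma$ by Theorem 2. Hence $\mathbb E|L(\phi)|^2\le25K\bar\Sigma/d$.

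Let $\mathcal G$ be the event that

$$\|\overline{\mathsf A}-\mathbf A\|_F\le\tfrac14\qquad\text{and}\qquad|\overline{U(v)}|^2\le\frac{2d}{np}.$$

By Markov's inequality, $\mathcal G$ fails with probability at most $64K/n+p/2\le p$. On $\mathcal G$ we have $x^\top\overline{\mathsf A}x\ge|x|^2/4$ for all $x$, so $|\hat\theta|\le4\sqrt{2d/(np)}$.

Now apply Minkowski's inequality to (10). The term $\overline N$ contributes at most $\sqrt{\Sigma/n}$. Since $L(\phi)$ has mean zero, the last term contributes at most

$$4\sqrt{\frac{2d}{np}}\cdot5\sqrt{\frac{K\bar\Sigma}{dn}}\le\frac{29}n\sqrt{\frac{K\bar\Sigma}p}.\qquad∎$$

### A.8 Proof of Theorem 5

Use the exact envelope $(k,u)=(k_\mu,u_\mu)$. Adapted sequences form a finite-dimensional space with inner product $\mathbb E\sum_t$.

**A first-order condition.** Fix a statistic, and let $Z$ be its Monte Carlo trace, for which $z=y$. Parametrize all adapted $z$ by the increments $\xi_t=z_t-y_t$, so that

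$$z_t=Z_t+\sum_{j\le t}\gamma^{t-j}\rho_{j:t-1}\xi_j .$$

Because $\lambda_t<1$, each $\xi$ arises in (4) from exactly one sequence, namely

$$f_t(\xi)=\frac{y_t+\xi_t/(1-\lambda_t)}{w_t}.$$

Put $C(\xi)=\mathbb E\sum_t\xi_tf_t(\xi)$. Suppose $C(\xi)=0$ and the scalar feature $\phi=f(\xi)$ is stable. Then $x=1$ solves (5), so $\Sigma=\mathbb V(N)$ for this feature.

At $\xi=0$ we have $f=Z/w$, $C=0$ and $\mathbb V(N)=\Sigma_{\rm MC}$. Suppose the feature $Z/w$ is stable. Stability is an open condition, so the hypothesis makes $\xi=0$ a local maximum of $\mathbb V(N)$ on $\{C=0\}$.

The gradient of $C$ at zero is $Z/w\ne0$. By Lemma 3, the gradient of $\mathbb V(N)$ at zero is $2(uZ+\chi)$, where

$$\chi_t=\sum_{j\ge t}\mathbb E_t\big[\gamma^{j-t}\rho_{t:j-1}o_j\big].$$

Lagrange's condition gives a constant $c$ such that, at every history,

$$u_tZ_t+\chi_t=c\,Z_t/w_t. \tag{17}$$

**Scores at the first step.** Let $\zeta=0$. Let $\psi$ vanish except at one initial state $s_0$, where it is nonzero for every action. Then $Z_0=0$, and $Z$ is nonzero at every later history starting from $s_0$.

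We check stability. Put $\Lambda_t=\lambda_1\cdots\lambda_t$, with $\Lambda_0=1$. By induction, the homogeneous traces of $Z/w$ are $y_t=(1-\Lambda_{t-1})Z_t$ and $z_t=(1-\Lambda_t)Z_t$ for $t\ge1$. By (9),

$$\mathbf A=\mathbb E\sum_{t\ge1}\Lambda_{t-1}(1-\lambda_t)Z_t^2/w_t>0,$$

so (17) applies. At $s_0$ it gives $o_0=0$. At later histories from $s_0$ we have $\chi=0$, so $w_tu_t=c$. The scores used here span all centred scores at $s_0$. Hence $o_0=0$ for all of them.

**Scores at later steps.** Add a small centred score at one later history $\mathsf h$ starting from $s_0$. By continuity, $Z/w$ remains stable and $Z$ remains nonzero after $s_0$. On those histories, (17) now reads $\chi_t=c'u_tZ_t$ for some constant $c'$.

There is a history at time $H-1$ that starts from $s_0$ and differs from $\mathsf h$. At that history $\chi=0$, so $c'=0$. At $\mathsf h$ we have $\chi_t=o_t$, and therefore $o_t=0$.

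**Conclusion.** In every state we have shown that $\sum_a\pi\rho k\psi=0$ whenever $\sum_a\pi\psi=0$. Thus $\rho k$ is constant across actions, and (3) identifies the constant as $u$. So $\mu=\pi k/u$ and $u=\sum_a\pi k$. The pair $(k,u)$ therefore solves the on-policy recursion and equals $(k_\pi,u_\pi)$. This gives $\mu=\mu^\star$ and the stated form of $w$.

**Policy evaluation.** Take $\zeta=1$ and $\psi=0$. Then $Z_t=\gamma^t\rho_{0:t-1}>0$ and $\chi=0$. The homogeneous traces of $Z/w$ have $z_0-y_0=1$ and $z_t=y_t$ afterwards. Hence $\mathbf A=\mathbb E[1/w_0]>0$, and (17) gives $w_tu_t=c$ everywhere. ∎

### A.9 Proof of Theorem 6

**The MDP.** Let $m=H-1$ and $\gamma=1$. The episode starts at $s_0$ on a path $s_0,\dots,s_m$, and $\pi$ is uniform on two actions. For $t<m$, *go* moves from $s_t$ to $s_{t+1}$ and *stop* leaves the path for good. Elsewhere the two actions are identical.

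Each reward is an independent sign times $\sqrt\epsilon$, except at $s_m$, where it is an independent sign. Choose $\epsilon>0$ with $2H\epsilon^{1-\alpha}\le4^{-m}$. Then $v_\pi=0$, $g=0$ and $\epsilon\le k_\pi\le2$.

On the path, $k_\pi(\text{go})\ge k_\pi(\text{stop})$. So $\rho\le1$ for *go* and $\rho\le2\epsilon^{-\alpha}$ for *stop*. All other ratios equal one. Hence $\mathbb E\rho_{0:t}^2\le2\epsilon^{-\alpha}$ for all $t$.

Let $r_t$ be the value of $\rho_{0:t-1}$ at $s_t$, so that $\mathbb P(S_t=s_t)\,r_t=2^{-t}$. Put $\sigma=\mathbb P(S_m=s_m)\,r_m^2\ge4^{-m}$. For $j<m$, let actor $j$ have score $+1$ for *go* and $-1$ for *stop* at $s_j$, and zero elsewhere. For each such actor,

$$\Sigma_{\rm MC}\le\sigma+2H\epsilon^{1-\alpha}\le2\sigma .$$

**Reduction to a quadratic form.** Consider scalar features supported on the path. Write their homogeneous trace at $s_t$ as $z_t=r_ta_t$, with $a_{-1}=0$. Features correspond one-to-one with vectors $a\in\mathbb R^H$. Put

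$$\nu_t=\frac{2^{-t}r_t}{(1-\lambda_t)w(s_t)}>0 .$$

By (4) and (9),

$$P_t(a):=2^{-t}\phi(s_t)=\nu_t(a_t-\lambda a_{t-1}),\qquad \mathbf A(a)=\sum_t\nu_t(a_t-\lambda a_{t-1})(a_t-a_{t-1}).$$

Assume $\mathbf A(a)>0$ for all $a\ne0$, since otherwise the first alternative holds.

For actor $j$, condition (5) gives

$$x=\frac{B_j}{\mathbf A},\qquad B_j=(1-\lambda)\sum_{t>j}\lambda^{t-j-1}P_t .$$

The full trace at $s_m$ is $r_m(\lambda^{m-j}+a_mB_j/\mathbf A)$. Keeping only the reward at $s_m$, we obtain

$$\Sigma\ge\sigma\big(\lambda^{m-j}+a_mB_j/\mathbf A\big)^2 .$$

Let $R$ be the larger of 1 and the supremum of $\Sigma/\Sigma_{\rm MC}$ over these features and actors. We may assume $R\le H$, since otherwise we are done. The last display gives $|a_mB_j|\le(1+\sqrt{2R})\mathbf A$. Since $(1-\lambda)P_t=B_{t-1}-\lambda B_t$, with $B_m=0$, it follows that

$$|a_mP_t(a)|\le\Gamma\,\mathbf A(a)\quad(1\le t\le m),\qquad \Gamma=\frac{2(1+\sqrt{2R})}{1-\lambda}.$$

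Let $a\neq0$ be supported in $\{1,\dots,m-2\}$, and let $e_i$ denote the $i$-th unit vector. Then $\mathbf A(\tau a+e_m)=\tau^2\mathbf A(a)+\nu_m$. Apply the last inequality to $\tau a+e_m$ with $\tau^2=\nu_m/\mathbf A(a)$. This gives

$$P_t(a)^2\le4\Gamma^2\nu_m\mathbf A(a)\qquad(1\le t<m). \tag{18}$$

**A long interval with comparable weights.** Let $\kappa=(1-\lambda)^2/4$. For $t<i$, take $a$ equal to 0 before $t$, to 1 on $\{t,\dots,i-1\}$, and to $(1+\lambda)/2$ from $i$ on. Then $\mathbf A(a)=\nu_t-\kappa\nu_i$. Stability therefore gives $\nu_t>\kappa\nu_i$.

Next, $\mathbf A(e_1)=\nu_1+\lambda\nu_2\le2\nu_1/\kappa$ and $P_1(e_1)=\nu_1$. By (18), $\nu_1\le8\Gamma^2\nu_m/\kappa$.

So the nonincreasing sequence $\max_{i\ge t}\nu_i$, for $t\ge1$, lies between $\nu_m$ and $8\Gamma^2\nu_m/\kappa^2$. Since $R\le H$, it halves only $O_\lambda(\ln H)$ times. There is therefore an interval $I\subseteq\{1,\dots,m-1\}$ of length $\Omega_\lambda(H/\ln H)$ on which it varies by a factor of at most two. With $\bar\nu=\max_{t\in I}\nu_t$, every $t\in I$ satisfies

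$$\nu_t\ge\kappa\bar\nu/2\qquad\text{and}\qquad\nu_t\ge\kappa\nu_m. \tag{19}$$

**A slowly varying feature.** Let $W$ be the largest integer with $W^2+2W\le|I|$. Take $W^2$ consecutive centres $c$ with $[c-W,c+W]\subseteq I$, and define

$$a^c_t=\max\big(0,\,1-|t-c|/W\big).$$

Then $\mathbf A(a^c)=\sum_{i=-W+1}^W\omega_i\nu_{c+i}$, where the $\omega_i$ do not depend on $c$. Direct computation gives $|\omega_i|\le1/W$ and $\sum_i\omega_i=(1+\lambda)/W$.

For each $i$, the sums $\sum_c\nu_{c+i}$ and $\sum_c\nu_c$ differ by at most $W\bar\nu$. Hence

$$\sum_c\mathbf A(a^c)\le\frac2W\,W^2\bar\nu+2W\bar\nu=4W\bar\nu .$$

Some centre therefore has $\mathbf A(a^c)\le4\bar\nu/W$, while $P_c(a^c)\ge(1-\lambda)\nu_c$. Combining (18) and (19) gives

$$\Gamma^2\ge(1-\lambda)^2\kappa^2W/32 .$$

Finally, $\Gamma^2\le24R/(1-\lambda)^2$, so $R=\Omega_\lambda(W)=\Omega_\lambda(\sqrt{H/\ln H})$. For large $H$ this exceeds 1, and some feature and actor attain at least $R/2$. ∎

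### A.10 Proof of Lemma 2

Clearly $k>0$, and $\sum_a\pi^2k/\mu=u$. The residual bound gives

$$\mathbb E[\delta_t^2+\gamma^2u_{t+1}\mid s,a]\le\tilde k+\eta+(H-t-1)\eta=k .$$

So $(k,u)$ is a matched envelope. Backward induction on the same residual bound gives $|\tilde k-k_\pi|\le(H-t)\eta$. Hence $u\le u_\pi+2H\eta$. ∎
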